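# Tight Sample Complexity of Orchestrated Value Mapping: The Slope Ratio Divides the Reward Range

Claude

*Autonomous unpublished manuscript*

## Abstract

Orchestrated value mapping (Fatemi & Tavakoli, 2022) splits the reward into channels and learns each channel's value through its own nonlinear mapping. One of its aims is to handle rewards of very different sizes. We determine how far it can do so in the tabular setting. Let $H$ be the effective horizon, $R$ the largest reward, $\sigma^2$ a bound on the reward's second moment, and $\kappa$ a bound on the ratio between the largest and smallest slope of each mapping. For non-negative rewards with a large range, we show that accuracy $\varepsilon$ at high confidence $1-\delta$ takes
$$\widetilde\Theta\Big(\Big(\frac{H^2\sigma^2}{\varepsilon^2}+\frac{HR}{\kappa\varepsilon}\Big)\log\frac1\delta\Big)$$
samples per state-action pair. The lower bound holds for any number of channels, any learning-rate schedule, and any decomposition whose channels do not cancel one another. The last condition cannot be dropped. A single logarithmic-linear mapping attains the bound, and a logarithmic mapping removes the dependence on $R$ altogether. Finally, with many actions, every single mapping with constant learning rates pays a further factor $H$ at constant confidence, and this is also tight.

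## 1 Introduction

Value-based reinforcement learning estimates expected returns by averaging sampled targets. Averaging is fragile when a task mixes frequent small rewards with rare large ones. A reward that contributes almost nothing to the true value can move the estimate a long way when it occurs, and bootstrapping then spreads the error.

One response is to learn a transformed value (Pohlen et al., 2018). Van Seijen et al. (2019) used a logarithmic transformation, with a second learning rate to control the resulting Jensen gap. Fatemi & Tavakoli (2022) extended this construction to convex and concave mappings and combined it with linear reward decomposition. They make two suggestions about how to use the resulting class. First, rewards of different sizes can be sent to different channels. Second, the *slope ratio* of a mapping should be kept moderate, because it multiplies the error term in their analysis. The second point led them to replace the logarithm with a logarithmic-linear (LogLin) mapping. Their analysis is asymptotic, so it does not say how much either choice can gain over Q-Learning.

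For Q-Learning itself, with rewards in $[0,1]$, Li et al. (2024) showed that $\widetilde\Theta(H^4/\varepsilon^2)$ samples per state-action pair are necessary and sufficient. Large or heavy-tailed rewards have been handled by adding truncation (Zhuang & Sui, 2021), gradient clipping (Cayci & Eryilmaz, 2023), or trimmed means of stored rewards (Maity & Mitra, 2026). Those methods lie outside the orchestrated class. We know of no earlier sample complexity bound for the nonlinear members of the class.

A related line of work concerns the estimation of a single mean. Catoni (2012) showed that rare large observations spoil the empirical mean at high confidence, and that a logarithmic influence function repairs it. Betting methods use products of factors that are affine in the observation (Waudby-Smith & Ramdas, 2024), and they apply to non-negative heavy-tailed data (Mineiro, 2022). We borrow both the rare-observation construction and the affine-factor idea. The logarithmic update turns out to contain such a factor already.

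This paper gives matching lower and upper bounds for the orchestrated class. A slope ratio of $\kappa$ can reduce the effective reward range from $R$ to $R/\kappa$ and, up to logarithms, no further. Splitting rewards by size adds nothing to this. The logarithm, whose slope ratio is unbounded, has a sample complexity that does not depend on the range.

## 2 Value Mapping

A *task* is a Markov decision process with finite state and action sets $\mathcal S$ and $\mathcal A$, where $|\mathcal S|\ge2$, and discount factor $\gamma\in[0,1)$. We write $H=1/(1-\gamma)$ and denote the optimal value function by $Q^*$.

**Assumption 1.** At every state-action pair the reward satisfies $\mathbb E|r|\le1$, $\mathbb E r^2\le\sigma^2$ and $|r|\le R$. Here $\sigma^2\ge H$, and $R$ may be infinite.

The choice $\sigma^2=H$ covers rewards in $[0,1]$. It also covers much larger rewards, while keeping the mean and standard deviation of the return of order at most $H$. A task is *non-negative* if $r\ge0$ always.

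**Assumption 2.** A mapping $f$ is continuous on an interval that contains all points at which it is evaluated. It is convex or concave, and differentiable in the interior, with $|f'|>0$. Its *slope ratio* is $\sup|f'|/\inf|f'|$.

The mappings of Fatemi & Tavakoli (2022) satisfy Assumption 2 and have a finite slope ratio.

### 2.1 Base Algorithm

Given a current value $x$, a target $u$, and learning rates $\beta_{reg,t},\beta_{f,t}\in[0,1]$, the algorithm averages first in the regular space and then in the mapped space. The new value is
$$\Phi^f_t(x,u)=f^{-1}\Big((1-\beta_{f,t})f(x)+\beta_{f,t}\,f\big(x+\beta_{reg,t}(u-x)\big)\Big).\tag{1}$$
The learning rates may depend on $t$ and on the problem parameters, but not on the samples. If $f$ is affine, (1) is the Q-Learning update with rate $\alpha_t=\beta_{f,t}\beta_{reg,t}$.

## 3 Reward Decomposition

An *orchestration* consists of learning rates, mappings $f_1,\dots,f_L$, and a decomposition $r=\sum_j\lambda_jr^{(j)}$. The weights $\lambda_j$ are fixed, and each $r^{(j)}$ is a function of $r$. The algorithm keeps one table per channel, with regular-space values $Q^{(j)}_t$ starting at zero, and outputs $Q_t=\sum_j\lambda_jQ_t^{(j)}$.

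We use the standard synchronous model. In each round, every pair $(s,a)$ receives an independent sample $(r,s')$ and is updated by
$$Q^{(j)}_{t+1}(s,a)=\Phi_t^{f_j}\Big(Q_t^{(j)}(s,a),\;r^{(j)}+\gamma Q_t^{(j)}(s',\tilde a)\Big),\qquad\tilde a\in\arg\max_{a'}Q_t(s',a').\tag{2}$$
The orchestration is *$(\varepsilon,\delta)$-accurate* on a task after $N$ rounds if $\mathbb P(\|Q_N-Q^*\|_\infty>\varepsilon)\le\delta$.

We call a decomposition *cancellation-free* if $\lambda_jr^{(j)}\ge0$ for all $j$ whenever $r\ge0$. This covers the following constructions of Fatemi & Tavakoli (2022), and their combinations:

- the split of the reward into its positive and negative parts;
- their Configurations 1 and 2, which split rewards by size;
- ensembles ($r^{(j)}=r$ and $\sum_j\lambda_j=1$) with non-negative weights.

## 4 Sample Complexity of Orchestration

### 4.1 Lower Bounds

Both lower bounds concern the parameter range
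$$H\ge24,\qquad\varepsilon\le\tfrac1{25},\qquad\frac{H\sigma^2}{\varepsilon}\le R<\infty,\qquad1\le\kappa\le2^H.\tag{3}$$
The condition on $R$ says that $HR/\varepsilon\ge H^2\sigma^2/\varepsilon^2$, which is the regime in which the range matters. We have not optimized any constants.

**Theorem 1.** *Assume (3) and $\delta<R^{-2}$. Consider any cancellation-free orchestration whose mappings have slope ratio at most $\kappa$. If it is $(\varepsilon,\delta)$-accurate after $N$ rounds on all non-negative tasks satisfying Assumption 1, then*
$$N\ge\max\Big\{\frac{H^2\sigma^2}{8\varepsilon^2},\ \frac{HR}{1600\,\kappa\varepsilon\log R}\Big\}\log\frac1\delta.$$
*The condition $\kappa\le2^H$ is unnecessary if the weights are positive and the mappings are increasing and concave.*

The number of channels does not appear in the bound. The proof, in Appendix A, shows that the orchestration responds to rewards at least $1/\kappa$ times as strongly as Q-Learning does with the same schedule. It also shows that the schedule cannot be made small enough to compensate.

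The second bound captures the cost of maximizing over noisy estimates (Thrun & Schwartz, 1993).

**Theorem 2.** *Assume (3) and $|\mathcal A|\ge R^3$. Consider one channel with constant learning rates and any mapping of slope ratio at most $\kappa$. If it is $(\varepsilon,\frac14)$-accurate after $N$ rounds on all non-negative tasks satisfying Assumption 1, then*
$$N\ge10^{-5}\,H\max\Big\{\frac{H^2\sigma^2}{\varepsilon^2},\ \frac{HR}{\kappa\varepsilon}\Big\}.$$

A concave mapping biases values downward, so one might hope that it offsets overestimation. For $\sigma^2=H$, Theorem 2 shows that order $H^4/\varepsilon^2$ rounds are still needed, whichever mapping is chosen. The lower bound of Li et al. (2024) uses only two actions and rewards in $[0,1]$, but it applies only to the affine mapping. The proof is in Appendix B.

### 4.2 Upper Bounds

We now use the channels $r^+=\max\{r,0\}$ and $r^-=\max\{-r,0\}$, with weights $1$ and $-1$. On a non-negative task the second channel stays at zero, so the algorithm has in effect one channel. Define
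$$\Lambda=H\log|\mathcal A|+\log\frac{4|\mathcal S||\mathcal A|N}{\delta},\qquad v=\begin{cases}\sigma^2&\text{for non-negative tasks,}\\ \sigma^2+H^2&\text{for general tasks.}\end{cases}$$

**Theorem 3.** *Let both channels use $f(x)=\log(1+x/H)$, with constant positive learning rates satisfying $160v\beta_{reg}\le H$ and $6\Lambda\beta_f\le1$. Under Assumption 1, even with $R=\infty$, the following holds with probability at least $1-\delta$:*
$$\|Q_N-Q^*\|_\infty\le He^{-\beta_f\beta_{reg}N/H}+160\,v\,\beta_{reg}+6H\Lambda\,\beta_f.\tag{4}$$

The two learning rates have separate roles in (4): $\beta_{reg}$ controls the Jensen gap, and $\beta_f$ controls fluctuations and overestimation. The proof, in Appendix C, starts from the fact that each channel's updated value of $(1+Q/H)^{1/\beta_f}$ is an affine function of its reward.

To obtain slope ratio $\kappa$, let $f_\kappa$ equal $\log(1+x/H)$ on $[0,(\kappa-1)H]$ and follow its tangent line beyond that interval. This is the LogLin mapping of Fatemi & Tavakoli (2022), with offset $d=1/\kappa$ and values measured in units of $\kappa H$.

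**Corollary 1.** *Let $\kappa\ge4$, $R<\infty$ and $\varepsilon\le H$. Use $f_\kappa$ in both channels, with*
$$\beta_{reg}=\min\Big\{\frac{\varepsilon}{480v},\frac{\kappa H}{4R}\Big\},\qquad\beta_f=\frac{\varepsilon}{18H\Lambda}.$$
*Under Assumption 1, the algorithm is $(\varepsilon,\delta)$-accurate whenever*
$$N\ge8640\max\Big\{\frac{H^2v}{\varepsilon^2},\ \frac{HR}{\kappa\varepsilon}\Big\}\,\Lambda\log\frac{3H}{\varepsilon}.$$
*For the logarithmic mapping, the same holds for every $R\le\infty$ with the terms containing $R$ deleted.*

### 4.3 Remarks

#### Tightness

Consider non-negative tasks under (3), with $\kappa\ge4$, and put $\mathcal C=H^2\sigma^2/\varepsilon^2+HR/(\kappa\varepsilon)$. Up to factors polynomial in $\log(R|\mathcal S||\mathcal A|)$, the results determine the least possible number of rounds in two settings.

| Algorithms with slope ratio at most $\kappa$ | Regime | Rounds |
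|---|---|---|
| All cancellation-free orchestrations, all schedules | $\delta<\min\{R^{-2},\lvert\mathcal A\rvert^{-H}\}$ | $\mathcal C\log(1/\delta)$ |
| One mapping, constant learning rates | $\lvert\mathcal A\rvert\ge R^3$, any $\delta\le\frac14$ | $\mathcal C\,(H+\log(1/\delta))$ |

One LogLin channel is optimal in both.

#### Slope of Mappings

Suppose rewards are unbounded and only their moments are controlled. For small $\delta$, Theorem 1 with $R=(2\delta)^{-1/2}$ gives $N=\Omega\big(H/(\kappa\varepsilon\sqrt\delta)\big)$. The logarithmic mapping needs only order $\log(1/\delta)$ rounds. Bounding the slope ratio, as LogLin does, therefore makes the dependence on confidence exponentially worse.

Logarithmic compression is also close to the least that suffices. Fix the other parameters and take $\delta=R^{-3}$. An increasing concave mapping for which $N$ is polylogarithmic in $R$ must have slope ratio at least $R/\mathrm{polylog}(R)$. On the range of returns $[0,HR]$, our logarithm has slope ratio $1+R$.

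These statements concern tables. They do not conflict with the Atari results for LogLin, which involve function approximation and a different scaling of the mapping.

#### Regular-Space Learning Rate

We do not use the convergence theorem of Fatemi & Tavakoli (2022). As stated, it permits $\beta_{reg}=1$, which gives the update that their Section 2.1 shows to be biased. Some smallness condition on $\beta_{reg}$ is needed, as in van Seijen et al. (2019), and the middle term of (4) quantifies it.

#### Channels That Cancel

Theorem 1 does not extend to ensembles with weights of both signs.

**Proposition 1.** *Let $\kappa>1$ and $R<\infty$, and choose $N$, $\delta$ and the learning rates as in Theorem 3 with $v=\sigma^2$. There is a finite ensemble of concave mappings, each of slope ratio at most $\kappa$, with the following property. On every non-negative task satisfying Assumption 1, it satisfies (4) with probability at least $1-\delta$, after $\beta_{reg}$ is added to the right side.*

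The ensemble imitates the logarithm by extrapolating from nearly affine mappings (Appendix D). The proof gives no bound on its size or its weights, so the result marks the limit of Theorem 1 without providing a practical method.

## 5 Conclusion

For cancellation-free orchestrations, the slope ratio determines how much of the reward range can be absorbed. One LogLin mapping achieves the best possible tradeoff, and the logarithm removes the range from the sample complexity. Three questions remain open: whether Theorem 2 extends to several channels and arbitrary schedules, whether the term $H^2$ in $v$ is needed for signed rewards, and whether Theorem 3 extends to learning from a single trajectory.

## A Proof of Theorem 1

Throughout the appendices we write $\eta=1-\gamma=1/H$, $b=\beta_f$, $\beta=\beta_{reg}$ and $\alpha=b\beta$, with time indices where needed.

**Normalization.** Discard channels of weight zero. Replace $Q^{(j)}$, $r^{(j)}$ and $f_j(x)$ by $\lambda_jQ^{(j)}$, $\lambda_jr^{(j)}$ and $f_j(x/\lambda_j)$. All weights are now one, and on non-negative tasks all channel rewards and values are non-negative. Composing a mapping with an invertible affine function does not change (1), and neither does extending it linearly beyond its domain. We may therefore assume that each $f$ is defined on $\mathbb R$, with $f(0)=0$ and $f'$ monotone with values in $[1,\kappa]$.

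**Tasks.** All our hard tasks have a distinguished state, at which some *live* actions return to that state. Every other state-action pair pays zero and leads to a second, absorbing state. The entries of those pairs stay at zero in every channel and never change the bootstrap value, so we ignore them. When there is one live action, $Q_t$ denotes its entry.

Define
$$w_t=\alpha_t\prod_{i=t+1}^{N-1}(1-\eta\alpha_i),\qquad W=\sum_{t=0}^{N-1}w_t=H\Big(1-\prod_{t=0}^{N-1}(1-\eta\alpha_t)\Big).$$
We use three lemmas, which are proved after the theorem.

**Lemma 1.** *The update $\Phi_t(x,u)$ has the following properties.*

1. *It is non-decreasing in each argument and lies between $x$ and $u$.*
2. *If $f$ has slope ratio at most $k$ on an interval containing $x$ and $u$, then $\Phi_t(x,u)-x=\theta\alpha_t(u-x)$ for some $\theta\in[1/k,k]$.*
3. *It is at least $(1-\alpha_t)x+\alpha_tu$ if $f$ is convex, and at most this if $f$ is concave.*

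**Lemma 2.** *With one live action and rewards $r_t\ge0$, we have $Q_N\ge\kappa^{-1}\sum_tw_tr_t$. If all mappings are concave, then also $Q_N\le\sum_tw_tr_t$.*

**Lemma 3.** *Suppose $H\ge24$, and that one live action with constant reward $1$ gives $Q_N\ge3H/4$. If $\kappa\le2^H$, or if all mappings are concave, then $W\ge H/200$.*

First let one live action pay $H\sigma^2/(2\varepsilon)$ with probability $q=4\varepsilon^2/(H^2\sigma^2)$, and zero otherwise. Assumption 1 holds and $Q^*=2\varepsilon$. If all sampled rewards are zero, then $Q_N=0$. Accuracy therefore requires $(1-q)^N\le\delta$. Since $q\le1/2$,
$$N\ge\frac{\log(1/\delta)}{2q}=\frac{H^2\sigma^2}{8\varepsilon^2}\log\frac1\delta.\tag{5}$$

Next, accuracy on the task with constant reward $1$ gives $W\ge H/200$, by Lemma 3.

Finally, let one live action pay $R$ with probability $R^{-2}$, and zero otherwise. Assumption 1 holds and $Q^*=H/R\le\varepsilon$. Let $k$ be the largest integer with $R^{-2k}>\delta$. Then $k\ge1$, so
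$$\frac{\log(1/\delta)}{4\log R}\le k\le\log(1/\delta)\le N,$$
where the last step uses (5).

With probability greater than $\delta$, the reward is $R$ in all of the $k$ rounds with the largest weights $w_t$. These weights sum to at least $kW/N$. On this event, Lemma 2 gives $Q_N\ge RkW/(\kappa N)$. Accuracy forces this quantity to be at most $2\varepsilon$, and hence
$$N\ge\frac{RkW}{2\kappa\varepsilon}\ge\frac{HR\log(1/\delta)}{1600\,\kappa\varepsilon\log R}.\qquad\blacksquare$$

### Proof of Lemma 1

Part 1 is immediate from (1). For part 2, apply the mean value theorem to both sides of
$$f(\Phi_t(x,u))-f(x)=b_t\big(f(x+\beta_t(u-x))-f(x)\big).$$
Part 3 is Jensen's inequality applied to (1). ∎

### Proof of Lemma 2

Consider a channel with values $x_t$ and rewards $\rho_t\ge0$. If its mapping is convex, Lemma 1 gives $x_{t+1}\ge(1-\eta\alpha_t)x_t+\alpha_t\rho_t$, so $x_N\ge\sum_tw_t\rho_t$. If its mapping is concave, the reverse inequality holds.

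It remains to bound a concave channel from below. Its regular-space average is $(1-\eta\beta_t)x_t+\eta\beta_t(H\rho_t)$. Concavity and $f(H\rho_t)\ge H\rho_t$ give
$$f(x_{t+1})\ge(1-\eta\alpha_t)f(x_t)+\eta\alpha_tf(H\rho_t)\ge(1-\eta\alpha_t)f(x_t)+\alpha_t\rho_t.$$
Thus $\kappa x_N\ge f(x_N)\ge\sum_tw_t\rho_t$. Summing over the channels proves both claims. ∎

### Proof of Lemma 3

If all mappings are concave, Lemma 2 gives $W\ge3H/4$. So assume $\kappa\le2^H$.

The channel rewards sum to one, and a channel with zero reward stays at zero. Hence some channel with reward $\rho>0$ reaches $x_N\ge3H\rho/4$. Its values increase from zero and stay at most $H\rho$. Its target exceeds $x_t$ by at most $\rho$, so each step is at most $\rho$.

Let $n=\lfloor H/4\rfloor\ge H/5$. For $0\le i<n$, let $\kappa_i$ be the slope ratio of this channel's mapping on $I_i=[3i\rho,3(i+1)\rho]$. Since $f'$ is monotone, $\prod_i\kappa_i\le\kappa$.

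Consider the rounds in which $x_t\in[3i\rho,(3i+2)\rho)$. The first of them starts below $(3i+1)\rho$, and the last ends at or above $(3i+2)\rho$. In each, both the value and the target lie in $I_i$, so the step is at most $\kappa_i\alpha_t\rho$. The rates $\alpha_t$ in these rounds therefore sum to at least $1/\kappa_i$. By the AM–GM inequality,
$$\sum_{t<N}\alpha_t\ge\sum_{i<n}\kappa_i^{-1}\ge n\kappa^{-1/n}\ge\frac H{160}.$$
It follows that $W\ge H(1-e^{-1/160})\ge H/200$. ∎

## B Proof of Theorem 2

We keep the normalization and the form of tasks from Appendix A, and write $\Phi$ for the update. The claimed bound is at most $H^2R/\varepsilon\le R^2$, so we may assume $N\le R^2$.

The interval $[0,H/2]$ contains $\lfloor H/(24\varepsilon)\rfloor\ge H$ consecutive intervals of length $12\varepsilon$. Their slope ratios have product at most $\kappa\le2^H$. Hence one of them,
$$I=[z-3\varepsilon,\ z+9\varepsilon],$$
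has slope ratio at most $2$. Put $\mu=\eta z\le1/2$ and $J=288\eta\varepsilon$. Note that $J/2\le6\varepsilon$.

### Part 1: The Learning Rate Is Not Small

Let one live action pay $\mu$ always, and call its values $D_t$. These increase and stay at most $z$. Accuracy gives $D_N\ge z-\varepsilon$.

Let $\tau$ be the first time at which $D_\tau\ge z-3\varepsilon$. Each step covers at most a fraction $\eta$ of the distance to $z$, so $z-D_\tau\ge2\varepsilon$. From time $\tau$ on, Lemma 1 bounds each step by $6\alpha\eta\varepsilon$. Therefore
$$\alpha(N-\tau)\ge H/6.\tag{6}$$

### Part 2: The Response to a Large Target Is Small

We claim that
$$\Phi(x_0,R)\le x_0+J\quad\text{for some }x_0\in[z-3\varepsilon,z+3\varepsilon].\tag{7}$$

Suppose not. Let every action be live and pay $R$ with probability $R^{-2}$, and $\mu$ otherwise. Assumption 1 holds and $Q^*\le z+H/R\le z+\varepsilon$. With probability at least
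$$1-Ne^{-|\mathcal A|/R^2}\ge1-R^2e^{-R}>\tfrac12,$$
some action receives $R$ in every round. We work on this event.

Let $B_t$ and $V_t$ be the smallest and largest action values. Monotonicity gives
$$B_t\ge D_t,\qquad B_{t+1}\ge\Phi(B_t,\mu+\gamma V_t),\qquad V_{t+1}\ge\Phi(B_t,R).$$
Set $y_\tau=y_{\tau+1}=z-3\varepsilon$, and $y_{t+1}=\min\{y_t+\alpha J/4,\ z+3\varepsilon\}$ for $t>\tau$. We show by induction that $B_t\ge y_t$. This holds at times $\tau$ and $\tau+1$.

If it holds at $t-1$ and $t$, then the failure of (7) gives $V_t\ge y_{t-1}+J\ge y_t+3J/4$. Since $\eta(z-y_t)\ge-J/96$ and $\gamma\ge23/24$,
$$\mu+\gamma V_t\ge y_t+\eta(z-y_t)+\tfrac34\gamma J\ge y_t+J/2.$$
Both $y_t$ and $y_t+J/2$ lie in $I$, so $B_{t+1}\ge\Phi(y_t,y_t+J/2)\ge y_t+\alpha J/4$. This completes the induction.

By (6), $\alpha(N-\tau-1)\ge H/12$, and $(H/12)(J/4)=6\varepsilon$. Thus $B_N\ge y_N=z+3\varepsilon$. The error exceeds $\varepsilon$ with probability greater than $1/2$, which is a contradiction. This proves (7).

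### Part 3: A Small Response Forces Many Rounds

We have $R-x_0\ge R/2$, and (6) gives $\alpha\ge H/(6N)$. By (7) and Lemma 1, $J\ge\alpha R/(2\kappa)$. Hence
$$N\ge\frac{H^2R}{3456\,\kappa\varepsilon}.$$
If $f$ is convex, part 3 of Lemma 1 gives the same bound without $\kappa$. Since $R\ge H\sigma^2/\varepsilon$, this proves the theorem for convex $f$.

Now let $f$ be concave, and set
$$\rho=\frac{H\sigma^2}{40\varepsilon},\qquad q=\frac{400\varepsilon^2}{H^2\sigma^2}.$$
Let one live action pay $\mu+\rho$ with probability $q$, and $\mu$ otherwise. Then $\mathbb Er=\mu+10\eta\varepsilon\le1$ and $\mathbb Er^2\le2\mu^2+2q\rho^2\le\sigma^2$. Also $\rho+H/2\le R$, so Assumption 1 holds. The true value is $z+10\varepsilon$.

By accuracy and Markov's inequality, there is a run in which $Q_N\ge z+9\varepsilon$ and the number $M$ of large rewards is at most $2qN$. Follow $\bar Q_t=\max\{Q_t,z+3\varepsilon\}$ along this run until it first reaches $z+9\varepsilon$. A reward $\mu$ cannot increase $\bar Q_t$. A large reward produces a target of at most $\rho+H/2\le R$, so it increases $f(\bar Q_t)$ by at most $g(\bar Q_t)$, where
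$$g(x)=f(\Phi(x,R))-f(x)=b\big(f((1-\beta)x+\beta R)-f(x)\big).$$
By concavity, $g$ is non-increasing for $x\le R$. Together with (7), this gives $g(\bar Q_t)\le g(x_0)\le f'(x_0)J$.

The total increase must be at least $f(z+9\varepsilon)-f(z+3\varepsilon)\ge3\varepsilon f'(x_0)$. Thus $M\ge3\varepsilon/J=H/96$, and
$$N\ge\frac{H}{192q}=\frac{H^3\sigma^2}{76800\,\varepsilon^2}.\qquad\blacksquare$$

## C Proof of Theorem 3

Let $\ell=\log(4|\mathcal S||\mathcal A|N/\delta)$ and $p=1/b\ge1$. Write $\mathbb E_t$ for expectation given the first $t$ rounds. For a table $x$, write
$$(P\max x)(s,a)=\sum_{s'}P(s'|s,a)\max_{a'}x(s',a').$$
Inequalities between tables are entrywise.

For each channel put $x_t^\pm=1+Q_t^\pm/H\ge1$. Dropping the sign and the arguments $(s,a)$, update (2) reads
$$x_{t+1}=x_t^{1-b}\big((1-\beta)x_t+\beta y\big)^b,\qquad y=\eta(1+r)+\gamma x',\qquad x'=x_t(s',\tilde a),\tag{8}$$
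where $r\ge0$ is the channel reward. Let $\bar r\in[0,1]$ be its mean. The operator $\mathcal Tx=\eta(1+\bar r)+\gamma P\max x$ has a fixed point $x^*$ with entries in $[1,2]$. For the first channel of a non-negative task, $x^*=1+Q^*/H$.

### Part 1: Upper Tail of Each Channel

This part uses only the first moment of the reward, and it holds for any choice of bootstrap actions. The $p$-th power of (8) is affine in $y$, and $\mathbb E_ty\le\mathcal Tx_t$. The weighted AM–GM inequality therefore gives
$$\mathbb E_t\,x_{t+1}^p\le x_t^{p-1}\big((1-\beta)x_t+\beta\mathcal Tx_t\big)\le\big((1-\alpha)x_t+\alpha\mathcal Tx_t\big)^p.$$
Let $m_t=(\mathbb Ex_t^p)^{1/p}$, entrywise. Minkowski's inequality and $\max_ax^p\le\sum_ax^p$ yield
$$m_{t+1}\le(1-\alpha)m_t+\alpha\big(\eta(1+\bar r)+\gamma|\mathcal A|^bP\max m_t\big).$$

Put $c_0=6Hb\log|\mathcal A|\le1$. We claim that $m_t\le x^*+c_0\le3$ for all $t$. This holds at $t=0$. If it holds at $t$, then $|\mathcal A|^b-1\le2b\log|\mathcal A|$ implies
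$$|\mathcal A|^bP\max m_t\le P\max x^*+(1+\eta)c_0.$$
Since $\gamma(1+\eta)\le1$, the claim holds at $t+1$.

By Markov's inequality, a given entry satisfies
$$x_t\le e^{b\ell}m_t\le x^*+c_0+6b\ell=x^*+6b\Lambda\le3\tag{9}$$
except with probability $e^{-\ell}$. Let $G_t$ be the event that $x_i\le x^*+6b\Lambda$ for both channels, all entries and all $i\le t$. A union bound gives $\mathbb P(G_N)\ge1-\delta/2$.

### Part 2: Lower Tail on Non-Negative Tasks

For use in Appendix D, we assume only that the bootstrap action is nearly greedy:
$$x'\ge\max_{a'}x_t(s',a')-\eta\beta.\tag{10}$$
We pass to a power of $x_t$ slightly below one, whose concavity absorbs the transition variance. Since $\beta\le1/160$, we may set
$$\nu=1-72\beta\in(\tfrac12,1),\qquad q=p/\nu,\qquad X_t=x_t^\nu.$$

Work on $G_t$. Write $y/x_t=u+\omega$, with $u=(\eta+\gamma x')/x_t\in[\frac13,3]$ and $\omega=\eta r/x_t\ge0$. The inequality $(1+a)^{-1}\le1-a+2a^2$, valid for $a\ge-\frac12$, gives
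$$(x_{t+1}/x_t)^{-p}\le1-\beta\big[(u-1)-4\beta(u-1)^2+\omega-4\beta\omega^2\big].$$
On $(0,3]$, the function $(u^\nu-1)/\nu$ has second derivative at most $-(1-\nu)/9=-8\beta$. It is therefore at most $(u-1)-4\beta(u-1)^2$.

Let $h=\mathbb E_t[u^\nu+\nu(\omega-4\beta\omega^2)]$. This is positive, because $u^\nu\ge1/3$ and $4\beta\eta^2\sigma^2\le1/40$. Using $q\alpha=\beta/\nu$ and Bernoulli's inequality, we obtain
$$\mathbb E_t\,X_{t+1}^{-q}\le X_t^{-q}\big(1-q\alpha(h-1)\big)\le\big((1-\alpha)X_t+\alpha X_th\big)^{-q}.\tag{11}$$

To bound $X_th$ from below, we use three facts:

- Concavity gives $(\eta+\gamma x')^\nu\ge\eta+\gamma(x')^\nu$.
- Since $x_t\le3$, we have $\nu x_t^{\nu-1}\ge1-72(1+\log3)\beta\ge1-152\beta$.
- The map $x\mapsto x^\nu$ is increasing and 1-Lipschitz on $[1,\infty)$. So (10) gives $(x')^\nu\ge X_t(s',\pi^*(s'))-\eta\beta$ for a fixed optimal policy $\pi^*$.

Let $P^*$ be the transition operator on state-action pairs under $\pi^*$, and let $c=160\beta\sigma^2/H\le1$. Since $153\beta+4\beta\eta\sigma^2\le c$, these facts give
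$$X_th\ge\eta(1+\bar r-c)+\gamma P^*X_t.\tag{12}$$

For a positive random variable $Y$, define $[Y]_t=(\mathbb E[Y^{-q}\mathbf 1_{G_t}])^{-1/q}$. This functional is monotone and positively homogeneous, and $[1]_t\ge1$. It is superadditive by the reverse Minkowski inequality. Put $n_t=[X_t]_t$. Since $G_{t+1}\subseteq G_t$, inequalities (11) and (12) imply
$$n_{t+1}\ge(1-\alpha)n_t+\alpha\big(\eta(1+\bar r-c)+\gamma P^*n_t\big).$$
The right side is a monotone $(1-\alpha\eta)$-contraction with fixed point $x^*-c$. As $n_0=1$, we get $n_N\ge x^*-c-e^{-\alpha\eta N}$.

By Markov's inequality, the probability that $G_N$ holds and a given entry has $X_N<e^{-\ell/q}n_N$ is at most $e^{-\ell}$. Also $1/q\le b$. So with probability at least $1-\delta$, the event $G_N$ holds and every entry satisfies
$$x_N\ge X_N\ge(1-b\ell)n_N\ge x^*-c-e^{-\alpha\eta N}-2b\ell.$$
Combining this with (9) and multiplying by $H$ proves (4) for non-negative tasks.

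### Part 3: General Tasks

Let $D_t=x_t^+-x_t^-=Q_t/H$, $D^*=Q^*/H$ and $\theta=p/6$. In this part $r$ is the signed reward. At a fixed entry define
$$a^\pm=\beta\Big(\frac{y^\pm}{x_t^\pm}-1\Big),\qquad m=\max\{|a^+|,|a^-|\},$$
$$\xi=\theta(D_{t+1}-D_t),\qquad\xi_0=\theta\alpha(y^+-y^--D_t)=\tfrac16(x_t^+a^+-x_t^-a^-).$$

On $G_t$ we have $a^\pm\ge-\frac12$ and $|\xi_0|\le m\le\beta(2+\eta|r|)$. For $a\ge-\frac12$,
$$a-a^2\le\log(1+a)\le p\big((1+a)^b-1\big)\le a.$$
Since $x_{t+1}^\pm=x_t^\pm(1+a^\pm)^b$, it follows that $|\xi-\xi_0|\le m^2$.

On $G_{t+1}$ both the old and the new values lie in $[1,3]$. Hence
$$\theta|x^\pm_{t+1}-x^\pm_t|\le\tfrac12|\log(1+a^\pm)|\le\tfrac12\log(1+2m),$$
and so $e^{|\xi|}\le1+2m$. The inequality $e^{s}\le1+s+\frac12(e^{|s|}-1)^2$ now gives, on $G_t$,
$$e^{\pm\xi}\,\mathbf 1_{G_{t+1}}\le1\pm\xi_0+3m^2.$$
This also holds when $G_{t+1}$ fails, because $1-m+3m^2>0$. Taking conditional expectations and using $\theta\alpha=\beta/6$, we obtain
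$$\mathbb E_t\big[e^{\pm\xi}\mathbf 1_{G_{t+1}}\big]\le\exp\Big(\pm\theta\alpha\big(\eta\,\mathbb Er+\gamma P\max D_t-D_t\big)+\theta\alpha c'\Big),$$
where $c'=18\beta(8+2\eta^2\sigma^2)$.

Fix a sign and let $\Delta_t=\pm(D_t-D^*)$. By the Bellman equation for $D^*$,
$$\mathbb E\big[e^{\theta\Delta_{t+1}}\mathbf 1_{G_{t+1}}\big]\le e^{\theta\alpha c'}\,\mathbb E\big[e^{\theta((1-\alpha)\Delta_t+\alpha\gamma P\max\Delta_t)}\mathbf 1_{G_t}\big].$$
Define $\psi_t=\theta^{-1}\max_{s,a}\log\mathbb E[e^{\theta\Delta_t(s,a)}\mathbf 1_{G_t}]$. Apply Hölder's inequality with weights $1-\alpha$, $\alpha\gamma P(s'|s,a)$ and $\alpha\eta$, the last on the constant function. This gives
$$\psi_{t+1}\le(1-\alpha\eta)\psi_t+\alpha\big(c'+6b\log|\mathcal A|\big).$$
Since $\psi_0\le1$ and $Hc'\le160\beta v/H$,
$$\psi_N\le e^{-\alpha\eta N}+160\beta v/H+6Hb\log|\mathcal A|.$$
By Markov's inequality, the probability that $G_N$ holds and a given entry has $\Delta_N>\psi_N+6b\ell$ is at most $e^{-\ell}$. A union bound over entries and signs shows that $G_N$ and (4) both hold with probability at least $1-\delta$. ∎

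### Proof of Corollary 1

The stated learning rates satisfy the conditions of Theorem 3, and each term of (4) is at most $\varepsilon/3$. The same is true when the terms containing $R$ are deleted, which proves the claim for the logarithm.

For LogLin, consider the logarithmic run with the same samples and learning rates. On $G_N$, every regular-space average satisfies
$$(1-\beta)x_t+\beta y\le3+\beta\eta R\le3+\kappa/4\le\kappa.$$
So that run evaluates the mapping only where it agrees with $f_\kappa$. The two runs therefore coincide on $G_N$, which contains the success event of Theorem 3. ∎

## D Proof of Proposition 1

For $\theta\in(0,1]$, consider the concave mapping $Q\mapsto(1+Q/H)^\theta$ on $[0,HR]$. Its slope ratio is $(1+R)^{1-\theta}$, which is at most $\kappa$ for $\theta$ in some interval $(\theta_0,1)\subset(0,1)$. In the coordinates of (8), its update is
$$M(\theta,x,y)=\Big((1-b)x^\theta+b\big((1-\beta)x+\beta y\big)^\theta\Big)^{1/\theta}.$$
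This function is real-analytic on $\mathbb R\times(0,\infty)^2$. The singularity at $\theta=0$ is removable, and the value there is the logarithmic update (8). Hence $M$ has a holomorphic Lipschitz extension to a complex neighborhood of the compact set $[0,1]\times[1,1+R]^2$.

Fix any sequence of samples and bootstrap actions, and let $x_t^\theta$ be the table they produce with parameter $\theta$. For $\theta\in[0,1]$, all values and targets lie in $[1,1+R]$. By induction on $t\le N$, a sufficiently small complex perturbation of $\theta$ moves them by at most a constant times its size. The constant does not depend on the sequence. So there is a bounded, connected, open set $\Omega\supset[0,1]$ on which all the functions $\theta\mapsto x_t^\theta(s,a)$ are holomorphic and bounded by $2+R$.

These functions lie in a fixed ball of the Hilbert space of square-integrable holomorphic functions on $\Omega$. Point evaluations are continuous on that space. The evaluations at points of $(\theta_0,1)$ span a dense subspace of its dual, because a holomorphic function that vanishes on this interval is zero. In particular, they approximate evaluation at $0$. For every $\zeta>0$ there are thus finitely many $\theta_j\in(\theta_0,1)$ and weights $\lambda_j$ such that
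$$\Big|\sum_j\lambda_jx_t^{\theta_j}(s,a)-x_t^0(s,a)\Big|\le\zeta$$
for all sequences, all entries and all $t\le N$.

Taking real parts makes the weights real. The case $t=0$ gives $|\sum_j\lambda_j-1|\le\zeta$. Adjust one weight so that the sum is exactly one, which raises the error to at most $(2+R)\zeta$. Choose $\zeta$ so that this is at most $\eta\beta/2$.

Now run this ensemble, and let $x_t^0$ be a logarithmic channel fed the same samples and bootstrap actions. The ensemble's greedy action satisfies (10) for $x_t^0$. By Parts 1 and 2 of Appendix C, the table $H(x_N^0-1)$ satisfies (4) with probability at least $1-\delta$. The ensemble's output differs from this table by at most $\beta/2$. ∎
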